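# The Price of the Oracle in Multi-fold Cross Validation

Claude

*Autonomous unpublished manuscript*

**Summary:** Oracle inequalities for cross validation compare the selected estimator with the candidate whose risk, averaged over the splits, is smallest on the sample at hand. If there is more than one split, this oracle depends on the test observations. We determine what the dependence costs. In classification with $K$ candidates and test samples of size $m$, the worst-case regret is asymptotically $\sqrt{\log K/(2m)}$ for a single split, and exactly twice as large for $V$-fold and leave-$m$-out cross validation. For nonnegative losses with bounded second moments, a single split still has regret $O(\sqrt{\log K/m})$, but the multi-fold regret has exact order $1\wedge\sqrt{K/m}$. Exponential tails are necessary for the logarithmic bound. In regression with Gaussian errors, multi-fold cross validation can be inconsistent while its oracle and a single split both attain a nearly parametric rate.

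*Key words and phrases:* Model selection, oracle inequality, hold-out, lower bound

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution $P$, let $L(x,\theta)$ be a loss function, and let $R(\theta)=\int L(x,\theta)\,dP(x)$ be the risk, assumed bounded on the parameter set $\Theta$. We wish to choose one of $K\ge2$ estimators.

A *splitting scheme* is the law of a vector $S\in\{0,1\}^n$ that is independent of the observations and has $\sum_iS_i=m$. The observations with $S_i=0$ form the training sample and the others the test sample, with empirical measures $\mathbb P_S^0$ and $\mathbb P_S^1$. Write $\theta_{k,S}$ for the $k$th estimator applied to the training sample in its original order. The estimator is *symmetric* if the order is irrelevant. Set
$$R_k=\mathrm E_SR(\theta_{k,S}),\qquad \hat R_k=\mathrm E_S\mathbb P_S^1L(\cdot,\theta_{k,S}),\qquad D_k=\hat R_k-R_k .$$
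Cross validation selects a minimizer $\hat k$ of $\hat R_k$. The oracle of van der Vaart, Dudoit and van der Laan (2006) is a minimizer $\tilde k$ of $R_k$. We call $\mathrm E(R_{\hat k}-R_{\tilde k})$ the *regret*. By the definition of $\hat k$,
$$R_{\hat k}-R_{\tilde k}\le -D_{\hat k}+D_{\tilde k}.\tag{1.1}$$

The first term on the right is the familiar optimism of a selected score. The second is the error in the score of the oracle. For a single split it has mean zero, because $\tilde k$ is then a function of the training sample. For several splits this argument fails, since the test observations of one split are training observations of another. Lemma 2.1 of van der Vaart et al. (2006) therefore replaces both indices by a maximum over $k$, and their Bernstein condition controls both tails of the loss.

We ask whether the second maximum is needed. *Can cross validation systematically overestimate the risk of precisely the estimator that is best, and by how much?*

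The answer involves the covariance matrix $\Sigma$ of $S$. Put $\rho=\operatorname{tr}\Sigma/m$. This is the expected fraction of a test sample that is used for training in an independent second split. The *effective rank* of the scheme is $\operatorname{tr}\Sigma$ divided by the largest eigenvalue of $\Sigma$. The scheme is *balanced* if $\mathrm ES_i=m/n$ for all $i$, in which case $\rho=1-m/n$.

**Example 1.1 (single split).** The vector $S$ is deterministic, and $\rho=0$.

**Example 1.2 ($V$-fold).** Here $n=Vm$, and the test sample is one of $V\ge2$ consecutive blocks, chosen uniformly. The scheme is balanced and $\Sigma$ is $m/V$ times a projection of rank $V-1$. Averaging over several partitions gives a balanced scheme of effective rank at least $V-1$.

**Example 1.3 (leave-$m$-out).** The test sample is a uniformly chosen subset of size $m$. The scheme is balanced, with effective rank $n-1$.

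We show that the second maximum is needed in full. For bounded losses it doubles the worst-case regret. For unbounded losses it can change the dependence on $K$ from logarithmic to polynomial. The estimators that demonstrate this are constructed for the purpose: the results delimit what can be guaranteed for arbitrary candidates, and do not describe typical performance.

Earlier comparisons with a single split mostly concern the error $D_k$ of one given estimator. Blum et al. (1999) show that averaging over folds cannot increase its absolute moments. Nachum et al. (2025) construct estimators for which the gain in mean square error is only a constant factor. Du et al. (2026) find the sharp constants for the mean square error. They also show that an estimator choosing the best of many fixed options has the tail exponent of a single split. Their mechanism accounts for the first term of (1.1), and Lemma 3.2 below is a version of it. In these comparisons multi-fold cross validation is at worst as bad as a single split. The second term of (1.1) makes it strictly worse.

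Upper bounds on the risk of the selected estimator are also given by Dudoit and van der Laan (2005) and Lecué and Mitchell (2012). Bates et al. (2024) study how poorly a cross-validated score can track the conditional risk of a given fit. We know of no earlier lower bound that isolates the data dependence of the oracle.

We write $Pf=\int f\,dP$, $\mathbb P$ for the empirical measure of all observations, and $\mathbb P_m$ for that of a sample of size $m$. The symbols $\mathrm E_S$ and $\mathrm P_S$ refer to the split, with the observations fixed.

Section 2 records the upper bounds. The main results are Theorem 3.1 on classification and Theorem 4.2 on unbounded losses. Section 5 treats regression, and Section 6 contains the constructions.

## 2 Oracle inequalities

The following lemma collects standard consequences of Jensen's inequality. Define
$$\Psi_\pm=\sup_{\theta_1,\dots,\theta_K\in\Theta}\mathrm E\max_k\,\pm(\mathbb P_m-P)L(\cdot,\theta_k).$$

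**Lemma 2.1** *For every scheme and every convex $\psi:\mathbb R^K\to\mathbb R$,*
$$\mathrm E\psi(D_1,\dots,D_K)\le\sup_{\theta_1,\dots,\theta_K}\mathrm E\psi\Big(\big((\mathbb P_m-P)L(\cdot,\theta_k)\big)_{k\le K}\Big).\tag{2.1}$$
*The regret is at most $\Psi_-+\Psi_+$, and $\mathrm ER_{\hat k}\le\min_k\mathrm ER_k+\Psi_-$. For a single split the regret is at most $\Psi_-$.*

**Proof:** Move $\mathrm E_S$ outside $\psi$ by Jensen's inequality, and condition on $S$ and the training sample. This gives (2.1), and with (1.1) the first bound on the regret. Inequality (1.1) remains true with any index in place of $\tilde k$. Its last term has mean zero if that index is deterministic. For a single split this is also true if the index depends only on the training sample. □

Thus $\Psi_+$ is not needed for comparison with the best fixed candidate. Nor is it needed if one selects separately within each split, as in the aggregated hold-out of Maillard et al. (2021). Since $\mathrm E_S\min_kR(\theta_{k,S})\le R_{\tilde k}$, the separate selections have average risk at most $\mathrm ER_{\tilde k}+\Psi_-$. In all examples below, therefore, the same fitted estimators could have been used to come within $\Psi_-$ of the multi-fold oracle.

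## 3 Classification

Consider observations $(X_i,Y_i)$ with $Y_i\in\{0,1\}$ and the loss $1\{y\ne\theta(x)\}$. By Hoeffding's lemma, $\Psi_\pm\le\eta$, where
$$\eta=\sqrt{\frac{\log K}{2m}}.$$
For a given scheme, let $\Gamma$ be the supremum of the regret over all classification problems and all collections of $K$ estimators. Let $\Gamma^{\rm sym}$ be the supremum over symmetric estimators. Then $\Gamma^{\rm sym}\le\Gamma\le2\eta$. We take limits as $n\to\infty$ with, for a fixed $c>0$,
$$cn\le m\le n/2,\qquad K\to\infty,\qquad \log K=o(n).\tag{3.1}$$

**Theorem 3.1** *Assume (3.1).*

(i) *For a single split, $\Gamma^{\rm sym}\sim\Gamma\sim\eta$.*

(ii) *For $V$-fold cross validation with fixed $V\ge2$, $\Gamma\sim2\eta$. For $V=2$ also $\Gamma^{\rm sym}\sim2\eta$.*

(iii) *For balanced schemes of effective rank at least a fixed $r>1$,*
$$\liminf\frac{\Gamma^{\rm sym}}{\eta}\ge1+\sqrt{\frac r{r+1}}.$$
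*In particular, $\Gamma^{\rm sym}\sim\Gamma\sim2\eta$ for leave-$m$-out cross validation.*

For symmetric estimators and fixed $V\ge3$, the theorem places the constant between $1+\sqrt{1-1/V}$ and $2$. For ten folds the lower bound exceeds $1.94$. We have not determined the exact constant in this case.

All lower bounds use one problem. Let $Y=0$ and $X=(U,U',\xi_1,\xi_2,\dots)$, with independent components, where $U,U'$ are uniform on $[0,1]$ and the *coordinates* $\xi_a$ are uniform on $\{-1,1\}$. Take an *offset* $t\in[0,1/2]$ and a *sign function* $\phi$, by which we mean a $\{-1,1\}$-valued function of $(U',\xi)$ with mean zero. The pair defines the classifier
$$\tfrac12(1+\phi)+1\{U\le2t,\ \phi=-1\},$$
which equals its own loss and has risk $1/2+t$.

An estimator is now a rule producing a pair $(t_{k,S},\phi_{k,S})$ from the training sample. All offsets will be uniformly $O(\eta)$. Put
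$$t_k=\mathrm E_St_{k,S},\qquad \Delta_k=\tfrac12\mathrm E_S\mathbb P_S^1\phi_{k,S}.$$
The indicator in the classifier has variance $O(\eta)$. By (2.1) and Bernstein's inequality, its largest absolute contribution to the $D_k$ has expectation $O(\eta^{3/2})$. Hence, uniformly in $k$,
$$R_k=\tfrac12+t_k,\qquad \hat R_k=\tfrac12+t_k+\Delta_k+o_P(\eta).\tag{3.2}$$

We combine two families of estimators. The first supplies a lucky candidate.

**Lemma 3.2** *For balanced schemes and every $\beta'<1$, there are at most $K/2$ symmetric rules $\phi_{k,S}$ with $\min_k\Delta_k\le-\beta'\eta+o_P(\eta)$.*

In the second family every nearly optimal candidate is unlucky. Say that a family *conceals its oracle by $\beta$* if, for some deterministic $0\le t^*=O(\eta)$,
$$\min_kt_k=t^*+o_P(\eta),\qquad \min_k(t_k+\Delta_k)\ge t^*+\beta\eta-o_P(\eta).\tag{3.3}$$
For a single split this is impossible with $\beta>0$.

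**Lemma 3.3** *For $V$-fold cross validation and every $\beta<1$, some family of at most $K/2$ estimators conceals its oracle by $\beta$. For $V=2$ the estimators are symmetric.*

**Lemma 3.4** *For balanced schemes of effective rank at least $r>1$ and every $\beta<\sqrt{r/(r+1)}$, some family of at most $K/2$ symmetric estimators conceals its oracle by $\beta$.*

The lemmas are proved in Section 6. There and in the next proof we use moderate deviations (Dembo and Zeitouni (1998), Theorem 3.7.1): the mean $\bar z$ of $n$ independent uniform signs satisfies
$$\log \mathrm P(\bar z\ge x)\sim-nx^2/2\qquad\text{if }0<x\to0,\ nx^2\to\infty.\tag{3.4}$$

**Proof of Theorem 3.1:** The upper bounds follow from Lemma 2.1.

Take a family satisfying (3.3). Add the rules of Lemma 3.2, all with the constant offset $t^*+(\beta+\beta'-\delta)\eta$ for a small $\delta>0$. Repeat estimators if necessary to obtain exactly $K$. By (3.2), one of the added estimators has score at most
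$$\tfrac12+t^*+(\beta-\delta)\eta+o_P(\eta).$$
With probability tending to one, this is below every score in the concealing family. Then $\hat k$ is an added estimator, and
$$R_{\hat k}-R_{\tilde k}\ge(\beta+\beta'-\delta)\eta-o_P(\eta).$$
The left side is always nonnegative, so the regret is at least $(\beta+\beta'-\delta-o(1))\eta$. Lemmas 3.3 and 3.4 now give (ii) and (iii).

For (i), use one fixed classifier with offset zero as the concealing family, with $\beta=0$. In place of Lemma 3.2, use $\lfloor K/2\rfloor$ fixed coordinates. By (3.4) they satisfy its conclusion for every $\beta'<1$. □

## 4 Unbounded loss functions

For a nonnegative loss, $\Psi_-$ and $\Psi_+$ can have different orders. The inequality $e^{-u}\le1-u+u^2/2$, valid for $u\ge0$, gives
$$Pe^{-\lambda f}\le\exp\big(-\lambda Pf+\tfrac12\lambda^2Pf^2\big),\qquad f\ge0,\ \lambda\ge0\tag{4.1}$$
(cf. Maurer (2003)). If the losses have second moments at most $v$, it follows that $\Psi_-\le\sqrt{2v\log K/m}$. A single split needs no further assumption.

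The next lemma shows that a multi-fold scheme is sensitive to the quantile of the loss at level $1-1/(Km)$. It holds for all $n$ and $m$, including leave-one-out.

**Lemma 4.1** *For every scheme with $\rho>0$, every $K\ge2$ and every $0<H\le m$, there is a problem with $K$ symmetric estimators whose regret is at least $2^{-26}\rho^7H/m$. In this problem each function $L(\cdot,\theta)$ is either a constant in $[0,1]$ or of the form $H1_A$ with $P(A)\le1/(Km)$.*

For $p\ge2$, let $\Gamma_p$ be the supremum of the regret over all problems and estimators with $L\ge0$ and $PL(\cdot,\theta)^p\le1$ for every $\theta$.

**Theorem 4.2** *For a single split, $\Gamma_p\le\sqrt{2\log K/m}$. For every scheme, with a constant $C_p$ depending only on $p$,*
$$2^{-26}\rho^7\Big(1\wedge\frac{K^{1/p}}{m^{1-1/p}}\Big)\le\Gamma_p\le1\wedge C_p\Big(\frac{K^{1/p}}{m^{1-1/p}}+\sqrt{\frac{\log K}m}\Big).$$
*The lower bound holds already for symmetric estimators. In particular, for all balanced schemes with $m\le n/2$, the quantity $\Gamma_2$ is within universal constant factors of $1\wedge\sqrt{K/m}$.*

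**Proof:** The first assertion follows from (4.1) and Lemma 2.1. The lower bound is Lemma 4.1 with $H=m\wedge(Km)^{1/p}$.

For the upper bound, note that all risks lie in $[0,1]$. The Fuk–Nagaev inequality (Nagaev (1979), Corollary 1.8) gives, for $f\ge0$ with $Pf^p\le1$ and all $y>0$,
$$\mathrm P\big((\mathbb P_m-P)f\ge y\big)\le a_pm^{1-p}y^{-p}+e^{-b_pmy^2},$$
with positive constants $a_p,b_p$. Take a union bound over $K$ functions, truncate it at one and integrate over $y$. This bounds $\Psi_+$ as required. □

The exponential moment in the Bernstein condition is also necessary.

**Corollary 4.3** *Fix $V\ge2$ and a random variable $\Lambda\ge1$ with $\mathrm E\Lambda^2<\infty$. Consider all problems in which every $L(X,\theta)$ is nonnegative and stochastically smaller than $\Lambda$. A bound $C\sqrt{\log K/m}$ on the regret, valid for all these problems and all $m$ and $K$, always exists for a single split. For $V$-fold cross validation it exists if and only if $\mathrm Ee^{t\Lambda}<\infty$ for some $t>0$.*

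**Proof:** The single split is covered by (4.1). If $\Lambda$ has an exponential moment, Bernstein's inequality bounds $\Psi_\pm$ by a multiple of $\sqrt{\log K/m}$ when $\log K\le m$. For larger $K$, use that the regret is at most $\mathrm E\Lambda$.

Conversely, suppose the bound holds. Choose $\delta>0$ with $C\sqrt\delta<2^{-33}$, and let $K=\lfloor e^{\delta m}\rfloor$ for large $m$. If $\mathrm P(\Lambda\ge m)\ge1/K$, then the problem of Lemma 4.1 with $H=m$ is admissible. Since $\rho\ge1/2$, its regret is at least $2^{-33}$, a contradiction. Hence $\mathrm P(\Lambda\ge m)<1/\lfloor e^{\delta m}\rfloor$ for all large $m$. □

## 5 Least squares regression

Let $Y=\theta_0(X)+\varepsilon$, with $\varepsilon$ standard normal and independent of $X$. Use the centered loss $(y-\theta(x))^2-(y-\theta_0(x))^2$, so that $R(\theta)=P(\theta-\theta_0)^2$.

Corollary 4.2 of van der Vaart et al. (2006) gives a remainder of order $M^2\log K/n$ for regression functions bounded by $M$. We weaken boundedness to
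$$P(\theta-\theta_0)^4\le M^2P(\theta-\theta_0)^2<\infty,\qquad\theta\in\Theta.\tag{5.1}$$
For a single split this suffices, by the usual argument from a one-sided exponential moment (see van Erven et al. (2015)). For multi-fold schemes the inequality fails, whatever constant multiplies the oracle risk.

**Theorem 5.1** (i) *For a single split, under (5.1) and for $\delta\in(0,1)$,*
$$\mathrm ER_{\hat k}\le(1+\delta)\mathrm ER_{\tilde k}+\frac{2(4+M^2)\log K}{\delta m}.$$

(ii) *For all large $n$ there is a problem satisfying (5.1) with $M=1$, and a collection of symmetric estimators with $\log K\le4(\log n)^2$, such that $\mathrm ER_{\tilde k}\le3/n$ for every scheme. For every sequence of balanced schemes with $m\le n/2$, however,*
$$\liminf_{n\to\infty}\mathrm ER_{\hat k}\ge\frac1{2e}.$$

**Proof:** (i) Put $u=\theta-\theta_0$ and $\lambda=\delta/(4+M^2)$. Integrating out $\varepsilon$ and applying (4.1) and (5.1),
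$$Pe^{-\lambda L(\cdot,\theta)}=Pe^{-\lambda(1-2\lambda)u^2}\le e^{-\lambda(1-\delta/2)R(\theta)}.$$
Hence $\mathrm E\max_k\big((1-\delta/2)R_k-\hat R_k\big)\le\log K/(\lambda m)$. Combine this with $\mathrm E\hat R_{\hat k}\le\mathrm E\hat R_{\tilde k}=\mathrm ER_{\tilde k}$.

(ii) Let $\theta_0=0$, let $X$ be uniform on $[0,1]$, and put $s=\lceil\log n\rceil$. Call a point *marked* if it lies in $[0,1/n)$, and divide this interval into $n^3$ equal parts. The estimators are indexed by the $K=n^{3s}$ sequences of $s$ parts. Let $J_k$ be the union of the parts in sequence $k$.

Estimator $k$ returns the constant function $1$ if its training sample has a marked point outside $J_k$. Otherwise it returns the function $u_k$ that equals $n^{5/8}$ on $J_k$ and $n^{-1/2}$ elsewhere. For large $n$,
$$Pu_k^4\le n^{-2}+sn^{-3/2}\le1/n\le Pu_k^2\le2/n,$$
so (5.1) holds with $M=1$.

If at most $s$ observations are marked, some $J_k$ contains them all, and then $R_k\le2/n$. The complementary event has probability at most $1/(s+1)!\le1/n$. Thus $\mathrm ER_{\tilde k}\le3/n$.

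With probability tending to $1/e$, exactly one observation $X_i$ is marked and $\sum_j\varepsilon_j^2\le2n$. On this event compare the uncentered least squares scores, in which each observation has total weight $1/n$. If $X_i\in J_k$, the score is at least
$$n^{-1}(n^{5/8}-\varepsilon_i)^2\ge(n^{1/8}-\sqrt2)^2\to\infty.$$
If $X_i\notin J_k$, it is at most $n^{-1}\sum_j(|\varepsilon_j|+1)^2\le6$. So $X_i\notin J_{\hat k}$ for large $n$, and $R_{\hat k}\ge\mathrm P_S(S_i=0)\ge1/2$. □

In this example a single split with $m\ge cn$ has risk $O((\log n)^2/n)$. Both customary final estimators of multi-fold cross validation are inconsistent. On the event in the proof, $\mathrm E_S\theta_{\hat k,S}\ge1/2$ everywhere, and estimator $\hat k$ refitted on the whole sample equals $1$.

## 6 Proofs

### 6.1 Threshold estimators

Lemmas 3.2 and 3.4 share a construction. Write $\tau=m/n\in[c,1/2]$. Fix $\beta>0$ with $1/2<\beta^2<1$ and fix $0<\delta<1-\beta^2$. Put $x=2\beta\eta$, so that $mx^2/2=\beta^2\log K$.

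Form $\lfloor K/2\rfloor$ disjoint groups of
$$N=\lceil K^{\beta^2/\tau-1+\delta}\rceil$$
coordinates each. Coordinate $a$ is *detected* in split $S$ if $\mathbb P_S^0\xi_a\ge x$. Let $\phi_{k,S}$ be the first detected coordinate of group $k$, or the first coordinate of the group if none is detected. These rules are symmetric.

Let $\pi_a=\mathrm P_S(a\text{ is detected})$, and let $\pi_a'$ be the sum of these probabilities over the other members of the group of $a$. The $\pi_a$ are independent and identically distributed. By Hoeffding's inequality,
$$N\,\mathrm E\pi_a\le Ne^{-(n-m)x^2/2}\le2K^{\beta^2-1+\delta}\to0.\tag{6.1}$$

The mean $\bar z$ of $m$ independent uniform signs satisfies $\mathrm Ee^{m\bar z^2/4}\le\sqrt2$. Apply Jensen's inequality over $S$ and a union bound over the at most $2K^{1/c+1}$ rules and coordinates. With $C^2=8(1/c+2)$, we find that with probability tending to one
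$$\mathrm E_S(\mathbb P_S^1\phi_{k,S})^2\le C^2\eta^2,\qquad \mathrm E_S(\mathbb P_S^1\xi_a)^2\le C^2\eta^2\qquad\text{for all }k,a.\tag{6.2}$$

Balance gives $\mathrm E_S\mathbb P_S^1\xi_a=\mathbb P\xi_a$. For $a$ in group $k$ we also have $\mathrm P_S(\phi_{k,S}\ne\xi_a)\le1-\pi_a+\pi_a'$. On the event (6.2), the Cauchy–Schwarz inequality therefore yields
$$2\Delta_k\ge\mathbb P\xi_a-2C\eta\sqrt{1-\pi_a+\pi_a'}.\tag{6.3}$$

**Proof of Lemma 3.2:** Let $x'=x\sqrt{1+c\delta/2}$. Then $nx'^2/2\le(\beta^2/\tau+\delta/2)\log K$. By (3.4), the expected number of coordinates in the groups with $\mathbb P\xi_a\ge x'$ is at least $K^{\delta/2-o(1)}$. By independence, such a coordinate exists with probability tending to one. Let $a^*$ be the first, and condition on its index.

The $n$ values of $\xi_{a^*}$ remain exchangeable. Hence $\mathbb P_S^0\xi_{a^*}-\mathbb P\xi_{a^*}$ has second moment at most $1/(n-m)$ for every split. By Chebyshev's inequality, the conditional mean of $1-\pi_{a^*}$ is at most
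$$\frac1{(n-m)(x'-x)^2}\to0.$$
Each other coordinate is either unaffected by the conditioning or conditioned on an event of probability at least $1/2$. Thus the conditional mean of $\pi'_{a^*}$ is at most $2N\mathrm E\pi_a\to0$.

By (6.3), the group of $a^*$ has $\Delta_k\ge\beta\eta-o_P(\eta)$. Choose $\beta\ge\beta'$ and use the rules $-\phi_{k,S}$. □

**Proof of Lemma 3.4:** It suffices to treat $1/2<\beta^2<r/(r+1)$ and to obtain concealment by amounts arbitrarily close to $\beta$. Put $\kappa=\beta^2(r+1)/r<1$. Fix $0<\zeta<(1-\beta^2)/2$, and use the construction with $\delta=(1-\kappa)\zeta/3$.

Give estimator $k$ offset zero if a member of its group is detected, and offset $2(C+1)\eta/\delta$ otherwise. Since $\pi_{a^*}\to1$ in probability, $\min_kt_k=o_P(\eta)$. We shall show that a group can have a detection in nearly all splits only if one of its coordinates is large on the whole sample, and hence on the test samples.

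*Step 1: the tail of $\pi_a$.* Let $z\in\{-1,1\}^n$ list the values of $\xi_a$. As a function of $S$, the training mean has expectation $\bar z$ and variance $v_a=z^T\Sigma z/(n-m)^2$. By Cantelli's inequality, for $0<y\le1$,
$$\pi_a\ge y\quad\Longrightarrow\quad x\le\bar z+\sqrt{v_a(1-y)/y}.\tag{6.4}$$
Put
$$Q=n\bar z^2+r\,\frac{z^T\Sigma z}{\operatorname{tr}\Sigma},\qquad\gamma=\frac{\tau}{r(1-\tau)}.$$
As $\operatorname{tr}\Sigma=n\tau(1-\tau)$, we have $Q=n\bar z^2+nv_a/\gamma$. By Cauchy–Schwarz, the conclusion of (6.4) implies
$$Q\ge\frac{nx^2y}{y+\gamma(1-y)}.\tag{6.5}$$

Because $\Sigma\mathbf 1=0$ and the effective rank is at least $r$, we have $Q=z^TAz$ for a symmetric matrix $A$ with eigenvalues in $[0,1]$ and trace $r+1$. For a standard normal vector $g$ and $0<u<1$,
$$\mathrm Ee^{uQ/2}=\mathrm Ee^{\sqrt u\,g^TA^{1/2}z}\le\mathrm Ee^{ug^TAg/2}\le(1-u)^{-(r+1)/2}.$$
The last step uses $1-u\alpha\ge(1-u)^\alpha$ for each eigenvalue $\alpha$. Taking $u=1-1/\log K$ gives $\mathrm P(Q/2\ge w)\le K^{o(1)}e^{-w}$, uniformly for $0\le w\le c^{-1}\log K$. Together with (6.5), this shows that
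$$\frac{\log\big(N\,\mathrm P(\pi_a\ge y)\big)}{\log K}\le-1+\delta+\frac{\beta^2(1-y)}{r(1-\tau)y+\tau(1-y)}+o(1).$$
The denominator on the right increases with $y$ and equals $r/(r+1)$ at $y_0=1/(r+1)$. Consequently, uniformly for $y_0\le y\le1$,
$$N\,\mathrm P(\pi_a\ge y)\le K^{-1+\delta+\kappa(1-y)+o(1)}.\tag{6.6}$$

*Step 2: groups without a dominant coordinate.* Call $a$ *dominant* if $\pi_a>1-\zeta$. Let $A_k$ be the sum of $\pi_a$ over the nondominant members of group $k$. By independence,
$$\log\mathrm EK^{(1+\delta)A_k}\le(1+\delta)\log K\int_0^{1-\zeta}K^{(1+\delta)y}N\,\mathrm P(\pi_a\ge y)\,dy.$$
For $y\le1-\zeta$,
$$(1+\delta)y-1+\delta+\kappa(1-y)\le2\delta-(1-\kappa)\zeta=-\delta.$$
By (6.6), the integral over $[y_0,1-\zeta]$ is therefore at most $K^{-\delta+o(1)}$. The integral over $[0,y_0]$ is at most $K^{(1+\delta)y_0}N\mathrm E\pi_a$. This obeys the same bound, by (6.1) and the identity $\beta^2=\kappa(1-y_0)$.

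Hence $\mathrm EK^{(1+\delta)A_k}\to1$. Since $(1+\delta)(1-\delta/2)>1$, Markov's inequality and a union bound give $\max_kA_k\le1-\delta/2$ with probability tending to one. A group without a dominant coordinate then has no detection in a fraction at least $\delta/2$ of the splits. Thus $t_k\ge(C+1)\eta$, and (6.2) gives $t_k+\Delta_k\ge\eta$.

*Step 3: groups with a dominant coordinate.* By independence, (6.1) and (6.6),
$$\mathrm E\sum_a1\{\pi_a>1-\zeta\}\,\pi_a'\le K^{2\delta+\kappa\zeta+\beta^2-1+o(1)}\to0.$$
So with probability tending to one every dominant $a$ has $\pi_a'\le\zeta$.

On the event (6.2),
$$v_a=\Big(\frac m{n-m}\Big)^2\operatorname{var}_S(\mathbb P_S^1\xi_a)\le C^2\eta^2.$$
For dominant $a$, (6.4) then gives $\mathbb P\xi_a\ge x-C\eta\sqrt{2\zeta}$. By (6.3), its group has $\Delta_k\ge(\beta-3C\sqrt\zeta)\eta$.

Steps 2 and 3 prove (3.3) with $t^*=0$ and with $\beta-3C\sqrt\zeta$ in place of $\beta$. The constant $C$ does not depend on $\zeta$, which can be taken arbitrarily small. □

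### 6.2 Proof of Lemma 3.3

We arrange that the index of the oracle is the sum of summaries of the $V$ blocks. From this sum and $V-1$ blocks, an estimator can recover the summary of the missing block. This use of a sum is familiar from index coding (Birk and Kol (1998)). The quadratic offset that singles out the sum was suggested by the midpoint construction of Alon et al. (2013).

Fix an integer $q\ge2$ and a number $B>0$. Let
$$d=\Big\lfloor\frac{\log(K/2)}{\log(Vq)}\Big\rfloor,$$
so that $d\to\infty$ and $m/d\to\infty$. Divide the range of $U'$ into $d$ equal cells. For block $j$, cell $l$ and $a\le q$, let $Z_{jla}$ be $\sqrt{d/m}$ times the sum of $\xi_a$ over the observations of block $j$ in cell $l$. Let $a_{jl}$ be the smallest maximizer of $a\mapsto Z_{jla}$, and put
$$k_l^*=\sum_{j=1}^Va_{jl},\qquad\sigma_{jl}=k_l^*-a_{jl}.$$
When block $j$ is left out, $\sigma_{jl}$ can be computed by cutting the training sequence into blocks of length $m$. For $V=2$ this does not use the order of the observations.

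Index the estimators by $k\in\{1,\dots,Vq\}^d$; there are at most $K/2$ of them. When block $j$ is left out, estimator $k$ uses on cell $l$ the coordinate $k_l-\sigma_{jl}$ if this lies in $\{1,\dots,q\}$, and coordinate $1$ otherwise. Its offset is
$$\frac B{\sqrt{md}}\sum_{l=1}^d\Big(k_l-\frac V{V-1}\sigma_{jl}\Big)^2\le B(Vq)^2\sqrt{d/m}=O(\eta).$$

The average over $j$ of $V\sigma_{jl}/(V-1)$ is $k_l^*$. Writing $w_l$ for its variance over $j$, we obtain
$$t_k=\frac B{\sqrt{md}}\sum_l\big((k_l-k_l^*)^2+w_l\big).$$
Thus $k^*$ is the oracle. If $k_l=k_l^*$, the estimator uses on cell $l$ the coordinate $a_{jl}$, which is the worst one for the test block, in every split. If $k_l\ne k_l^*$, it pays at least $B/\sqrt{md}$ in additional offset. Therefore, for every $k$,
$$t_k+\Delta_k\ge t_{k^*}+\frac1{\sqrt{md}}\sum_lG_l,$$
where
$$G_l=\min\Big\{\frac1{2V}\sum_j\max_aZ_{jla},\ \ B+\frac1{2V}\sum_j\min_aZ_{jla}\Big\}.$$

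The pairs $(w_l,G_l)$ are exchangeable in $l$. By the central limit theorem, the variables $Z_{jla}$ with $l\in\{1,2\}$ converge jointly to independent standard normal variables, and their fourth moments are bounded. As a function of these variables, $G_l$ is Lipschitz, while $w_l$ is bounded and continuous off the set of ties. Hence their means converge, their variances are bounded, and their covariances between different cells tend to zero.

It follows that $d^{-1}\sum_lw_l$ and $d^{-1}\sum_lG_l$ converge in probability to the corresponding Gaussian expectations, say $w$ and $g_{q,B}$. Since $\sqrt{d/m}\sim\eta\sqrt{2/\log(Vq)}$, this proves (3.3) with
$$t^*=Bw\sqrt{d/m},\qquad\beta=g_{q,B}\sqrt{2/\log(Vq)}.$$
As $B\to\infty$, the number $2g_{q,B}$ increases to the expected maximum of $q$ independent standard normal variables. This is $(1+o(1))\sqrt{2\log q}$ as $q\to\infty$, so $\beta$ can be made arbitrarily close to one. □

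### 6.3 Proof of Lemma 4.1

Parity rules are a classical source of counterexamples for leave-one-out estimates (Kearns and Ron (1999)). We combine one with a checksum.

Put $\alpha=\rho^2/128$ and $b=\alpha\rho H/(64m)$. An observation is a pair $(I,h)$ of independent variables, where $I$ is Bernoulli with mean $\alpha/m$ and $h$ is uniform on $\mathbb Z/K\mathbb Z$. Call it *marked* if $I=1$. We identify parameters with their loss functions.

Let $\sigma$ be the sum of $h$ over the marked training observations. Estimator $k\in\mathbb Z/K\mathbb Z$ returns

- the constant $b1\{\sigma\ne k\}$, if the number of marked training observations is odd;
- the function $H1\{I=1,\ h=k-\sigma\}$, if this number is even.

These functions have the required form. In the second case the risk does not depend on $k$.

Let $k^*$ be the sum of $h$ over all marked observations. Let $N_S$ be the number of marked test observations, and put
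$$W=\mathrm E_SN_S,\qquad W_2=\mathrm E_SN_S(N_S-1).$$
Suppose the total number of marks is odd, and let $k\ne k^*$. A split with $N_S=0$ gives $k$ a risk larger than that of $k^*$ by $b$. A split with $N_S=1$ gives them equal risks. In any other split the risks differ by at most $b$. Hence
$$R_k-R_{k^*}\ge b(1-W-W_2/2).\tag{6.7}$$

When $N_S=1$, the test score of $k^*$ is $H/m$, and $\mathrm P_S(N_S=1)\ge W-W_2$. In every split the test score of $k$ is at most $b+(H/m)N_S(N_S-1)$. Hence
$$\hat R_{k^*}-\hat R_k\ge(H/m)(W-2W_2)-b.\tag{6.8}$$

Let $\mathcal E$ be the event that the total number of marks is odd and
$$\alpha\rho/16\le W\le1-\rho/4,\qquad W_2\le\rho W/4.$$
On $\mathcal E$ the right side of (6.8) is positive, so $\hat k\ne k^*$. By (6.7), $R_{\hat k}-R_{\tilde k}\ge b\rho/8$ on $\mathcal E$.

It remains to bound $\mathrm P(\mathcal E)$ from below. With $\mu_i=\mathrm ES_i$, we have $W=\sum_i\mu_iI_i$, $\mathrm EW=\alpha$ and $\mathrm EW_2\le\alpha^2$. Let $\tilde{\mathrm P}$ have density $W/\alpha$ relative to $\mathrm P$. It is obtained by drawing an index $J$ with probabilities $\mu_j/m$ and setting $I_J=1$.

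Since $1-\mu_J\in[0,1]$ has mean $\rho$, it is at least $\rho/2$ with probability at least $\rho/2$. Independently of $J$, the number of other marks is even with probability at least $1/2$. Moreover,
$$\tilde{\mathrm P}(W-\mu_J>\rho/4)\le\frac{4\alpha}\rho,\qquad
\tilde{\mathrm P}(W_2>\rho W/4)\le\frac{4\mathrm EW_2}{\alpha\rho}\le\frac{4\alpha}\rho,\qquad
\tilde{\mathrm P}(W<\alpha\rho/16)\le\frac\rho{16}.$$
Thus $\tilde{\mathrm P}(\mathcal E)\ge\rho/4-8\alpha/\rho-\rho/16=\rho/8$. Because $W\le1$ on $\mathcal E$, we have $\mathrm P(\mathcal E)\ge\alpha\rho/8$. The regret is therefore at least
$$\frac{\alpha\rho}8\cdot\frac{b\rho}8=2^{-26}\rho^7\frac Hm.\qquad\square$$
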